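# Exact Learning Rates and Sparsity of Empirical Feature-Based Schemes with Arbitrary Concave Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares regression on the empirical features of a Mercer kernel, with a concave regularizer $\Omega$ on the coefficients. For eigenvalues of order $i^{-\alpha}$ and regularity index $r>0$, we determine the worst-case error in the reproducing kernel Hilbert space for every $\Omega$. With $m$ observations it is of order $(\Lambda_m/m)^{\alpha r/(\alpha(2r+1)+1)}$, where the explicit index $\Lambda_m\in[1,1+\log m]$ measures how flat $\Omega$ is near the origin. The constants do not depend on $\Omega$, and the lower bound holds even if an oracle chooses the regularization parameter. Consequently the scheme is minimax optimal if and only if $\liminf_{c\to0^+}\Omega(2c)/\Omega(c)>1$. This covers the SCAD penalty and all $\ell^q$-regularizers with $0<q\le1$, which answers a question of Guo, Fan and Zhou (2016). The number of nonzero coefficients has the smallest order compatible with the error.

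**Keywords:** empirical features, concave regularizer, minimax rate, sparsity, thresholding, reproducing kernel Hilbert space.

## 1. Introduction

Many kernel methods expand an unknown function in eigenfunctions estimated from data. Let $K$ be a Mercer kernel on a compact metric space $X$, with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. Write $K_x=K(\cdot,x)$ and $\kappa=\max_x\sqrt{K(x,x)}$. Let $\mathbf z=\{(x_j,y_j)\}_{j=1}^m$ be an independent sample from a probability measure $\rho$ on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E[y\mid x]$. Put $\mathbf x=\{x_j\}_{j=1}^m$, and define two operators on $\mathcal H_K$ by

$$L_Kf=\int_Xf(x)K_x\,d\rho_X(x),\qquad L_K^{\mathbf x}f=\frac1m\sum_{j=1}^mf(x_j)K_{x_j}.$$

Their normalized eigenpairs, in nonincreasing order of the eigenvalues, are $(\lambda_i,\phi_i)$ and $(\mu_i,\phi_i^{\mathbf x})$. The *empirical features* $\phi_i^{\mathbf x}$ are chosen measurably in $\mathbf x$ and form an orthonormal basis of $\mathcal H_K$. At most $m$ of the $\mu_i$ are positive.

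The algorithm studied here outputs $f^{\mathbf z}_\gamma=\sum_ic_i^{\mathbf z}\phi_i^{\mathbf x}$, where $\gamma>0$ and

$$c^{\mathbf z}\in\arg\min_{c\in\ell^2}\Big\{\frac1m\sum_{j=1}^m\Big(\sum_ic_i\phi_i^{\mathbf x}(x_j)-y_j\Big)^2+\gamma\sum_i\Omega(|c_i|)\Big\}.\tag{1}$$

Throughout, $\Omega:[0,\infty)\to[0,\infty)$ is concave and not identically zero, with $\Omega(0)=0$. A jump at the origin is allowed, so the $\ell^0$-regularizer is included.

Guo and Zhou (2012) analyzed (1) for $\Omega(c)=c$. Guo, Fan and Zhou (2016) treated regularizers with a *concave exponent* $q\in[0,1]$, meaning that $\Omega(c)=O(c^q)$ at the origin. Suppose that $f_\rho$ is in the range of $L_K^r$ with $r>1/2$, and that $\lambda_i\asymp i^{-\alpha}$. Their Theorem 4 gives $O(m^{1/(\alpha(2r+1))})$ nonzero coefficients and

$$\|f_\gamma^{\mathbf z}-f_\rho\|_K=O\Big((\log m)^{1+2r}\,m^{-\frac{2\alpha r-2+q}{2\alpha(2r+1)(2-q)}}\Big).\tag{2}$$

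They also proved a minimax lower bound of order $m^{-\alpha r/(\alpha(2r+1)+1)}$, and raised the question of minimax rates for (1) with $\Omega(c)=c^q$, $0<q\le1$. We show that all these regularizers attain their lower bound. More generally, we find the exact rate of (1) for every concave regularizer, and characterize those that are minimax optimal.

As in those papers, we start from the orthogonality relation $\frac1m\sum_j\phi_i^{\mathbf x}(x_j)\phi_l^{\mathbf x}(x_j)=\mu_i\delta_{il}$, which separates (1) into univariate problems. If $\mu_i=0$, then $c_i^{\mathbf z}=0$. Otherwise $c_i^{\mathbf z}$ minimizes

$$h_i(c)=\mu_i(c-S_i)^2+\gamma\Omega(|c|),\qquad S_i=\frac1{m\mu_i}\sum_{j=1}^my_j\phi_i^{\mathbf x}(x_j).\tag{3}$$

A minimizer exists because $h_i$ is lower semicontinuous and coercive. Our results hold for every choice of minimizers.

## 2. Main Results on Sparsity and Exact Learning Rates

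We first introduce the quantity that governs the rate, and then state the upper and lower bounds. The upper bounds are special cases of a general theorem in Section 4.

### 2.1 Flatness of a regularizing function

Concavity implies that $\Omega$ is positive and continuous on $(0,\infty)$, that it is subadditive, and that

$$\Omega(c)\le\Omega(uc)\le u\,\Omega(c),\qquad c>0,\ u\ge1.\tag{4}$$

**Definition 1.** *The flatness function of $\Omega$ is*

$$\Phi_m(t)=\max_{1\le u\le m}\frac{(1+\log u)\,\Omega(t)}{\Omega(ut)},\qquad t>0.$$

*For $0<b<1$, the flatness index $\Lambda_m=\Lambda_m(b)$ is the unique solution in $[1,1+\log m]$ of*

$$\Lambda_m=\Phi_m\big((\Lambda_m/m)^b\big).$$

Existence and uniqueness are shown in Proposition 7. The next theorem and the three examples are proved in Appendix C.

**Theorem 2.** *For each $0<b<1$, the sequence $\{\Lambda_m\}$ is bounded if and only if*

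$$\liminf_{c\to0^+}\frac{\Omega(2c)}{\Omega(c)}>1.\tag{5}$$

If $\Omega'_+(0)<\infty$, the ratio in (5) tends to 2. This applies to the SCAD penalty of Fan and Li (2001).

**Example 1.** For the $\ell^q$-regularizer with $0\le q\le1$, and with $1/0=\infty$,

$$e^{-1}\min\{1/q,\,1+\log m\}\le\Lambda_m\le\min\{1/q,\,1+\log m\}.$$

**Example 2.** Let $0<a<1$. Let $\Omega(c)=\exp(-\log^a(1/c))$ on a sufficiently small interval $(0,c_0]$, and let $\Omega$ be constant on $[c_0,\infty)$. Then $\Lambda_m\asymp(\log m)^{1-a}$.

**Example 3.** For every $0<q<1$ there is a continuous regularizer with concave exponent $q$ such that $\limsup_m\Lambda_m/\log m>0$.

### 2.2 Sparsity and learning rates

Fix $K$, $\rho_X$ and $r,M,R>0$. Let $\mathcal P$ be the set of measures $\rho$ with marginal $\rho_X$ such that

$$|y|\le M\ \text{almost surely},\qquad f_\rho=L_K^rg_\rho\ \text{ with }\ \|g_\rho\|_K\le R.$$

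For $0\le s\le1/2$ put $\|f\|_s=\|L_K^sf\|_K$. The endpoints are the norms of $\mathcal H_K$ and $L^2_{\rho_X}$. We first consider the polynomial decay

$$D_1i^{-\alpha}\le\lambda_i\le D_2i^{-\alpha},\qquad i\in\mathbb N,\tag{6}$$

where $D_1,D_2>0$. Since $L_K$ has finite trace, (6) forces $\alpha>1$. In this setting we always take

$$\nu=\alpha(2r+1)+1,\qquad b=\frac{2\alpha r+1}{2\nu}.$$

**Theorem 3.** *Assume the upper bound in (6) with $\alpha>1$. Let $\rho\in\mathcal P$, $0\le s\le1/2$ and $0<\delta<1$. Put*

$$\epsilon=\frac{\Lambda_m}{m}\log\frac{12}\delta,\qquad\gamma=\frac{C_1\epsilon}{\Omega(\epsilon^b)},\tag{7}$$

*and suppose that $\epsilon\le1$. Then with confidence $1-\delta$,*

$$\#\{i:c_i^{\mathbf z}\ne0\}\le C_2\,\epsilon^{-1/\nu},\qquad\|f_\gamma^{\mathbf z}-f_\rho\|_s\le C_2\,\epsilon^{\alpha(r+s)/\nu}.$$

*The constants $C_1,C_2$ depend only on $\alpha,r,M,R,D_2,\kappa$.*

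Under (5), the $\mathcal H_K$ error is $O(m^{-\alpha r/\nu})$ with no logarithmic factor, and there are $O(m^{1/\nu})$ nonzero coefficients. The exponent in (2) is largest at $q=1$, and even there it is smaller than $\alpha r/\nu$ by $(\alpha+1)/(2\nu(\nu-1))$. For instance, if $\alpha=2$, $r=1$ and $q=1/2$, the rate exponent rises from $5/36$ to $2/7$, and the sparsity exponent falls from $1/6$ to $1/7$. Our sparsity statement counts the nonzero coefficients and does not assert that they are the leading ones.

**Theorem 4.** *Assume that $D_1\beta^{-i}\le\lambda_i\le D_2\beta^{-i}$ for all $i$, with $\beta>1$. Let $\rho\in\mathcal P$ and $0<\delta<1$. Define $\Lambda_m$, $\epsilon$ and $\gamma$ as above but with $b=r/(2r+1)$, and suppose that $\epsilon\le1$. Then with confidence $1-\delta$,*

$$\#\{i:c_i^{\mathbf z}\ne0\}\le\frac{\log m}{(2r+1)\log\beta}+C_2,\qquad\|f^{\mathbf z}_\gamma-f_\rho\|_K\le C_2\,\epsilon^{r/(2r+1)}.$$

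*Here $C_1,C_2$ depend only on $\beta,r,M,R,D_1,D_2,\kappa$.*

Under (5) this rate is $m^{-r/(2r+1)}$, which is minimax optimal (Remark 17). Theorem 5 of Guo, Fan and Zhou (2016) gives $(\log m)^{2r+1}m^{-r/((2-q)(2r+1))}$.

### 2.3 Lower bounds for every regularizer

The factor $\Lambda_m$ in Theorem 3 is necessary for every kernel and marginal satisfying (6).

**Theorem 5.** *Assume (6) and let $0<\delta<1$. There are $C_3>0$ and $m_0$, depending only on $\delta,\alpha,r,M,R,D_1,D_2,\kappa$, with the following properties.*

*(a) For every $\Omega$ and every $m\ge m_0$ there is $\rho\in\mathcal P$ such that, with confidence $1-\delta$,*

$$\inf_{\gamma>0}\|f_\gamma^{\mathbf z}-f_\rho\|_K\ge C_3(\Lambda_m/m)^{\alpha r/\nu}.$$

*(b) For all $m,n\in\mathbb N$ there is $\rho\in\mathcal P$ such that, with confidence $1-\delta$, every linear combination $f$ of at most $n$ empirical features satisfies $\|f-f_\rho\|_K\ge C_3n^{-\alpha r}$.*

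The infimum in (a) is inside the probability, so the bound covers any choice of $\gamma$ that uses the data, or even $f_\rho$. Part (b) shows that an $\mathcal H_K$ error of order $\epsilon^{\alpha r/\nu}$ requires order $\epsilon^{-1/\nu}$ features in the worst case. Thus the sparsity in Theorem 3 is also optimal.

**Corollary 6.** *Under (6), the following are equivalent.*

*(i) For each $0<\delta<1$ there are $C$ and $\{\gamma_m\}$ such that, for all large $m$ and all $\rho\in\mathcal P$, we have $\|f_{\gamma_m}^{\mathbf z}-f_\rho\|_K\le Cm^{-\alpha r/\nu}$ with confidence $1-\delta$.*

*(ii) The regularizer satisfies (5).*

**Proof.** Theorems 2 and 3 show that (ii) implies (i). Conversely, (i) and Theorem 5(a), both with $\delta=1/3$, show that $\{\Lambda_m\}$ is bounded. Theorem 2 then gives (ii). ∎

By Example 1, the optimally tuned $\ell^q$ scheme has worst-case error of exact order

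$$\Big(\frac{\min\{1/q,\ \log m\}}{m}\Big)^{\alpha r/\nu},\qquad\text{uniformly in }0\le q\le1.$$

So the dependence of the exponent in (2) on $q$ is not a property of the algorithm. Example 2 shows that the intermediate powers of the logarithm occur as well. Example 3 shows that a concave exponent $q<1$ does not by itself guarantee a better rate than that of $\ell^0$.

We do not know whether $\Lambda_m$ is necessary for $s>0$ or under exponential decay. As in the earlier work, our choice of $\gamma$ uses the regularity parameters.

### 2.4 Connections to spectral algorithms and thresholding

The rates $m^{-\alpha(r+s)/\nu}$ are the known minimax rates, attained by spectral algorithms such as spectral cut-off (Blanchard and Mücke, 2018; see also Caponnetto and De Vito, 2007; Dicker et al., 2017). Those estimators are linear in the outputs, so the results do not cover (1). We use their effective dimension technique to compare $L_K^{\mathbf x}$ with $L_K$.

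Guo, Xiang, Guo and Zhou (2017) obtained sparse estimators by soft thresholding of spectral algorithms. Silin and Fan (2022) threshold principal component coefficients in linear regression. Their thresholds are powers of the empirical eigenvalues multiplied by a level that contains a logarithm of the rank.

The mechanism behind our upper bound is known for wavelets, where level-dependent thresholds remove the logarithmic loss of a universal threshold (Delyon and Juditsky, 1996; Donoho and Johnstone, 1998). In (1) the thresholds cannot be set level by level. Their growth is dictated by $\Omega$, and $\Phi_m$ measures how far it falls short of what is needed. We are not aware of an earlier result giving the exact rate for a general concave regularizer, or the criterion (5).

The upper bounds also extend to the elastic net, for which Guo, Fan and Zhou (2016, Section 2.4) expected sparsity but gave no proof. See Remark 14.

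## 3. Properties of Concave Regularizers and Their Thresholds

**Proposition 7.** *We have $1\le\Phi_m\le1+\log m$ and*

$$v^{-1}\Phi_m(t)\le\Phi_m(vt)\le v\,\Phi_m(t),\qquad t>0,\ v\ge1.\tag{8}$$

*The index $\Lambda_m$ is well defined.*

**Proof.** The inequalities follow from (4). They show that $x\mapsto\log\Phi_m(e^{bx}m^{-b})$ maps $[0,\log(1+\log m)]$ into itself with Lipschitz constant $b<1$. This map has a unique fixed point. ∎

By (4), $\Omega(c)/c^2$ decreases strictly and continuously from $\infty$ to $0$ on $(0,\infty)$.

**Definition 8.** *For $\mu_i>0$, the threshold $T_i$ is the positive solution of $\gamma\Omega(T_i)=\mu_iT_i^2$.*

For $c>0$ we therefore have

$$T_i\le c\iff\frac{\gamma\Omega(c)}{c^2}\le\mu_i,\qquad T_i\ge c\iff\frac{\gamma\Omega(c)}{c^2}\ge\mu_i.\tag{9}$$

This one number controls both shrinkage and sparsity. Part (a) below is from Theorem 13 of Guo, Fan and Zhou (2016). For related threshold estimates see Zhang and Zhang (2012).

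**Theorem 9.** *Let $\mu_i>0$.*

*(a) The coefficient $c_i^{\mathbf z}$ lies between $0$ and $S_i$, and $|c_i^{\mathbf z}-S_i|\le T_i$.*

*(b) If $|S_i|\le T_i/2$, then $c_i^{\mathbf z}=0$.*

**Proof.** By symmetry let $S_i\ge0$. Monotonicity of $\Omega$ gives $c_i^{\mathbf z}\in[0,S_i]$. The inequality $h_i(c_i^{\mathbf z})\le h_i(S_i)$ and subadditivity give $\mu_i(S_i-c_i^{\mathbf z})^2\le\gamma\Omega(S_i-c_i^{\mathbf z})$. Now (9) proves (a).

For $c>0$,

$$h_i(c)-h_i(0)=c\,\{\mu_ic+\gamma\Omega(c)/c-2\mu_iS_i\}.$$

If $c\ge T_i$, then $\mu_ic\ge\mu_iT_i$. If $c\le T_i$, then $\gamma\Omega(c)/c\ge\gamma\Omega(T_i)/T_i=\mu_iT_i$. In both cases the bracket exceeds $\mu_i(T_i-2S_i)$, which proves (b). ∎

## 4. General Bounds for Sparsity and Error

The general result needs no assumption on the eigenvalues. For $\lambda>0$ put

$$p=p(\lambda)=\#\{i:\lambda_i\ge\lambda\},\qquad N_s=N_s(\lambda)=1+\sum_{i\le p}\Big(\frac\lambda{\lambda_i}\Big)^{1-2s}+\sum_{i>p}\frac{\lambda_i}\lambda.$$

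Then $N_0\le N_s\le N_{1/2}$ and $p\le N_{1/2}\le p+N_0$.

**Theorem 10.** *Let $\rho\in\mathcal P$, $0\le s\le1/2$, $0<\delta<1$ and $\eta=\log(12/\delta)$. Suppose that $\lambda,t>0$ satisfy*

$$m\lambda\ge64\kappa^2N_{1/2}\,\eta,\qquad m\lambda t^2\ge128M^2\big(\Phi_m(t)+\eta\big).\tag{10}$$

*Take $\gamma=2\lambda t^2/\Omega(t)$, and put $B=R\{(4\lambda)^r+4r\kappa^{2r}\sqrt{\eta/m}\}$. Then with confidence $1-\delta$,*

$$\#\{i:c_i^{\mathbf z}\ne0\}\le p+N_0+\frac{16B^2}{t^2},\qquad\|f_\gamma^{\mathbf z}-f_\rho\|_s\le\lambda^s\big(12t\sqrt{N_s}+2B\big).$$

The proof is in Appendix A. It does not force all coefficients beyond the index $p$ to vanish. Instead it bounds the total energy of the noise that passes the thresholds, and this bounds both the error and the number of surviving coefficients. We now derive the two special cases.

**Proof of Theorem 3.** The upper bound in (6) gives

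$$N_{1/2}(\lambda)\le1+\int_0^\infty\min\Big\{1,\frac{D_2x^{-\alpha}}\lambda\Big\}dx=1+\frac\alpha{\alpha-1}\Big(\frac{D_2}\lambda\Big)^{1/\alpha}.\tag{11}$$

Let $A=\max\{D_2,\,256M^2,\,128\kappa^2\alpha/(\alpha-1)\}$ and $C_1=2A$. Take

$$n=\epsilon^{-1/\nu}\ge1,\qquad\lambda=An^{-\alpha},\qquad t=\epsilon^b=n^{-\alpha r-1/2}.$$

Then $\lambda t^2=A\epsilon$, so $\gamma$ in (7) is the parameter of Theorem 10. Since $t=\eta^b(\Lambda_m/m)^b$, (8) gives $\Phi_m(t)\le\eta\Lambda_m$. As $m\lambda t^2=A\eta\Lambda_m$, the second condition in (10) holds. The first holds because $m\lambda\ge A\eta t^{-2}\ge A\eta n$ and $N_{1/2}\le2\alpha n/(\alpha-1)$.

Finally $\sqrt{\eta/m}\le\sqrt\epsilon\le n^{-\alpha r}$, so $B\le R\{(4A)^r+4r\kappa^{2r}\}n^{-\alpha r}$. Theorem 10 now gives $O(n)$ nonzero coefficients and error $O(n^{-\alpha(r+s)})$. ∎

**Proof of Theorem 4.** Compare $\lambda$ with $\lambda_p$ in the first sum defining $N_0$, and with $\lambda_{p+1}$ in the second. Summing geometric series gives

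$$N_0\le C_\beta:=1+\frac{2D_2\beta}{D_1(\beta-1)}.$$

Let $A=\max\{D_2,\,256M^2,\,64\kappa^2(C_\beta+1/(r\log\beta))\}$ and $C_1=2A$. Take $t=\epsilon^b$ and $\lambda=At^{1/r}$. Again $\lambda t^2=A\epsilon$, and the second condition in (10) follows as before. Also

$$p\le\frac{\log(1/t)}{r\log\beta}\le\min\Big\{\frac{t^{-2}}{r\log\beta},\ \frac{\log m}{(2r+1)\log\beta}\Big\}.$$

Together with $m\lambda\ge A\eta t^{-2}$, this gives the first condition. Since $B=O(t)$, Theorem 10 with $s=0$ completes the proof. ∎

## Appendix A. Proof of Theorem 10

Write $L=L_K$, $\widehat L=L_K^{\mathbf x}$ and $\theta_i=\langle f_\rho,\phi_i^{\mathbf x}\rangle_K$. For $\mu_i>0$ put $e_i=S_i-\theta_i$ and $a_{ij}=\phi_i^{\mathbf x}(x_j)/\sqrt{m\mu_i}$. The matrix $(a_{ij})$ has orthonormal rows. Since $\langle\widehat Lf_\rho,\phi_i^{\mathbf x}\rangle_K=\mu_i\theta_i$, (3) gives

$$Z_i:=\sqrt{m\mu_i}\,e_i=\sum_{j=1}^ma_{ij}\big(y_j-f_\rho(x_j)\big).\tag{12}$$

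We use the following inequality (Smale and Zhou, 2007, Lemma 2). Let $\xi_1,\dots,\xi_m$ be independent copies of a Hilbert space valued variable $\xi$ with $\|\xi\|\le U$. Then with probability at least $1-2e^{-\eta}$,

$$\Big\|\frac1m\sum_j\xi_j-\mathbb E\xi\Big\|\le\frac{2U\eta}m+\sqrt{\frac{2\eta\,\mathbb E\|\xi\|^2}m}.\tag{13}$$

**Lemma 11.** *Under the first condition in (10), the following hold together with probability at least $1-6e^{-\eta}$.*

*(a) $\|(L+\lambda)^{-1}(L-\widehat L)\|\le1/4$. Moreover $L+\lambda\le\frac43(\widehat L+\lambda)$, and $|\mu_i-\lambda_i|\le(\lambda_i+\lambda)/4$ for all $i$.*

*(b) $\|L-\widehat L\|\le4\kappa^2\sqrt{\eta/m}$.*

*(c) $\sum_{i>p}\mu_i\le2\lambda N_0$.*

**Proof.** (a) Apply (13) in the Hilbert–Schmidt norm to $\xi=(L+\lambda)^{-1}(K_x\otimes K_x)$. Here $U=\kappa^2/\lambda$ and

$$\mathbb E\|\xi\|^2\le\kappa^2\sum_i\frac{\lambda_i}{(\lambda_i+\lambda)^2}\le\frac{\kappa^2N_{1/2}}\lambda.$$

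The resulting bound is at most $1/32+1/\sqrt{32}<1/4$. The self-adjoint operator $(L+\lambda)^{-1/2}(L-\widehat L)(L+\lambda)^{-1/2}$ is similar to the one just bounded. So its spectral radius, and hence its norm, is at most $1/4$. Thus $\frac34(L+\lambda)\le\widehat L+\lambda\le\frac54(L+\lambda)$, and the min–max principle gives the eigenvalue bound.

(b) If $\eta\le m$, apply (13) to $K_x\otimes K_x$. Otherwise use $\|L-\widehat L\|\le\kappa^2$.

(c) Let $Q$ project onto the orthogonal complement of $\phi_1,\dots,\phi_p$, and let $\xi=\|QK_x\|_K^2\in[0,\kappa^2]$. Then $\mathbb E\xi=\sum_{i>p}\lambda_i$ and $\mathbb E\xi^2\le\kappa^2\mathbb E\xi$. Ky Fan's maximum principle and (13) give

$$\sum_{i>p}\mu_i\le\operatorname{tr}(Q\widehat L)=\frac1m\sum_j\xi_j\le2\,\mathbb E\xi+\frac{5\kappa^2\eta}{2m}\le2\lambda N_0.\qquad∎$$

On this event,

$$\mu_i\ge\lambda_i/2\ge\lambda/2\quad(i\le p),\qquad\mu_i\le2\lambda\quad(i>p).\tag{14}$$

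**Lemma 12.** *On the event of Lemma 11, $\sum_{i>p}\theta_i^2\le B^2$.*

**Proof.** Let $P$ project onto the closed span of $\{\phi_i^{\mathbf x}\}_{i>p}$. By Lemma 11(b) it suffices to prove, for all $r>0$,

$$\|PL^r\|\le(4\lambda)^r+r\kappa^{2r-2}\|L-\widehat L\|.\tag{15}$$

Lemma 11(a) and a Neumann series give $\|(\widehat L+\lambda)^{-1}(L+\lambda)\|\le4/3$. Hence $\|PL\|\le\|P(L+\lambda)\|\le\frac43\|P(\widehat L+\lambda)\|\le4\lambda$.

For $r\le1$, Jensen's inequality gives $\|L^rf\|_K\le\|Lf\|_K^r$ whenever $\|f\|_K=1$. So $\|PL^r\|=\|L^rP\|\le(4\lambda)^r$. For $r>1$, write $PL^r=(\widehat LP)PL^{r-1}+P(L-\widehat L)L^{r-1}$ to obtain

$$\|PL^r\|\le\min\{2\lambda,\kappa^2\}\|PL^{r-1}\|+\kappa^{2r-2}\|L-\widehat L\|.$$

Induction on $\lceil r\rceil$ proves (15). ∎

**Lemma 13.** *Conditionally on $\mathbf x$, for $\mu_i>0$ and $z\ge0$,*

$$\mathbb P\{|Z_i|>z\}\le2e^{-z^2/(2M^2)},\qquad\mathbb Ee^{Z_i^2/(4M^2)}\le3,\qquad\mathbb E\big[Z_i^2\mathbf 1_{\{|Z_i|>z\}}\big]\le8M^2e^{-z^2/(4M^2)}.$$

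**Proof.** The first bound is Hoeffding's inequality applied to (12). Integrating it bounds the second quantity by $1+\int_1^\infty2v^{-2}dv=3$, and the third by $2(z^2+2M^2)e^{-z^2/(2M^2)}$. Now use $1+v\le e^v$ with $v=z^2/(4M^2)$. ∎

**Proof of Theorem 10.** Fix $\mathbf x$ in the event of Lemma 11, and put $d_i=c_i^{\mathbf z}-\theta_i$. The Löwner–Heinz inequality gives $L^{2s}\le(\frac43)^{2s}(\widehat L+\lambda)^{2s}$. With (14), this yields

$$\|f_\gamma^{\mathbf z}-f_\rho\|_s^2\le4\sum_{i\le p}\mu_i^{2s}d_i^2+4\lambda^{2s}\sum_{i>p}d_i^2.\tag{16}$$

*Step 1: the indices $i\le p$.* By (4) and (14), $\gamma\Omega(4t)/(4t)^2\le\lambda/2\le\mu_i$. Thus $T_i\le4t$, and $\mu_iT_i^2=\gamma\Omega(T_i)\le8\lambda t^2$. Theorem 9(a) gives $|d_i|\le T_i+|e_i|$, so

$$\mu_id_i^2\le16\lambda t^2+2Z_i^2/m.$$

Put $w_i=(\lambda/\lambda_i)^{1-2s}$. If $p\ge1$, Jensen's inequality and Lemma 13 give

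$$\mathbb E\exp\Big(\frac{\sum_{i\le p}w_iZ_i^2}{4M^2\sum_{i\le p}w_i}\Big)\le3.$$

So $\sum_{i\le p}w_iZ_i^2\le4M^2\eta N_s$ outside an event of probability at most $3e^{-\eta}$. Since $\mu_i^{2s-1}\le2\lambda^{2s-1}w_i$, we then have

$$\sum_{i\le p}\mu_i^{2s}d_i^2\le\lambda^{2s}N_s\Big(32t^2+\frac{16M^2\eta}{m\lambda}\Big)\le33\lambda^{2s}t^2N_s.\tag{17}$$

*Step 2: the noise passing the thresholds.* Define

$$W=\sum_{i>p,\ \mu_i>0}e_i^2\,\mathbf 1_{\{|e_i|>T_i/4\}}.$$

For an index in this sum put $u_i=\sqrt{2\lambda/\mu_i}\ge1$. Since $\gamma\Omega(u_it)/(u_it)^2\ge\mu_i$, (9) gives $T_i\ge u_it\ge t$. The event $|e_i|>T_i/4$ is the event $|Z_i|>z_i$, where $z_i^2=m\gamma\Omega(T_i)/16$. By (10) and Definition 1,

$$\frac{z_i^2}{4M^2}\ge4\big(\Phi_m(t)+\eta\big)\frac{\Omega(u_it)}{\Omega(t)}\ge4\log\min\{u_i,m\}+\eta.$$

There are at most $m$ terms with $u_i>m$. By Lemma 13 they all vanish, outside an event of probability at most $2m\cdot m^{-8}e^{-2\eta}\le2e^{-\eta}$. By Lemmas 13 and 11(c), the sum of the other terms has expectation at most

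$$\sum_{i>p,\ \mu_i>0}\frac{8M^2e^{-\eta}}{m\mu_iu_i^4}=\frac{2M^2e^{-\eta}}{m\lambda^2}\sum_{i>p}\mu_i\le\frac{t^2N_0}{32}e^{-\eta}.$$

Markov's inequality now shows that $W\le t^2N_0/32$ outside an event of total probability at most $3e^{-\eta}$.

*Step 3: the indices $i>p$.* If $c_i^{\mathbf z}=0$, then $|d_i|=|\theta_i|$. Otherwise Theorem 9(b) gives $\max\{|\theta_i|,|e_i|\}>T_i/4\ge t/4$. In that case also $|d_i|\le\max\{|\theta_i|,|e_i|\}$, because $c_i^{\mathbf z}$ lies between $0$ and $S_i$. Moreover

$$\max\{\theta_i^2,e_i^2\}\le\theta_i^2+e_i^2\mathbf 1_{\{|e_i|>T_i/4\}}.$$

Summing and using Lemma 12, we get

$$\sum_{i>p}d_i^2\le B^2+W,\qquad\#\{i>p:c_i^{\mathbf z}\ne0\}\le\frac{16(B^2+W)}{t^2}.$$

The sparsity bound follows. By (16) and (17), the squared error is at most $4\lambda^{2s}(34t^2N_s+B^2)$, which gives the error bound. The total failure probability is at most $12e^{-\eta}=\delta$. ∎

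**Remark 14.** For the elastic net regularizer $c+ac^2$ with $a>0$, the $i$-th coefficient is $\mu_i/(\mu_i+a\gamma)$ times the coefficient for $\Omega(c)=c$. The support is therefore the same, and the $i$-th error increases by at most $\min\{1,a\gamma/\mu_i\}|\theta_i|$. With $\gamma=2\lambda t$, (14) and (16) show that the error bound increases by at most $2\lambda^s(4at\|f_\rho\|_K+B)$. So the conclusions of Theorems 3 and 4 for $\Omega(c)=c$ hold for the elastic net, with $C_2$ depending also on $a$.

## Appendix B. Lower Bounds

We need three standard facts on Rademacher variables. The blocking argument in (b) is that of Montgomery-Smith (1990), and (c) is the convex Poincaré inequality (Boucheron et al., 2013, Chapter 3).

**Lemma 15.** *Let $\omega$ be uniform on $\{-1,1\}^m$, and let $Y=\sum_ja_j\omega_j$ with $\sum_ja_j^2=1$.*

*(a) $\mathbb EY^4\le3$ and $\mathbb E|Y|\ge1/\sqrt3$.*

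*(b) If $h\in\mathbb N$ and $\max_ja_j^2\le1/(2h)$, then $\mathbb P\{Y\ge\sqrt h/2\}\ge24^{-h}$.*

*(c) If $F:\mathbb R^m\to\mathbb R$ is convex and $l$-Lipschitz, then $\operatorname{Var}F(\omega)\le2l^2$.*

**Proof.** (a) Expand the fourth power, and then apply Hölder's inequality.

(b) Form blocks of indices successively, closing a block as soon as its sum of $a_j^2$ reaches $1/(2h)$. Each such sum is below $1/h$, so $h$ blocks can be formed. Add any unused indices to the last block. By (a), the Paley–Zygmund inequality and symmetry, each block contributes at least $1/(2\sqrt h)$ to $Y$ with probability at least $1/24$. The blocks are independent.

(c) Let $g$ be a subgradient of $F$ at $\omega$. Replacing $\omega_j$ by an independent copy $\omega_j'$ decreases $F$ by at most $|g_j||\omega_j-\omega_j'|$. The Efron–Stein inequality gives $\operatorname{Var}F\le\sum_j\mathbb E\,g_j^2(\omega_j-\omega_j')^2\le2l^2$. ∎

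Next we construct regression functions whose energy is spread over many empirical features. For $n\in\mathbb N$ and $\sigma\in\{-1,1\}^{kn}$, put

$$k=\lceil240/\delta\rceil,\qquad A_1=\min\Big\{1,\frac M{2\kappa},RD_1^rk^{-\alpha r}\Big\},\qquad\tau=A_1n^{-\alpha r-1/2},\qquad f_\sigma=\frac\tau{\sqrt k}\sum_{l=1}^{kn}\sigma_l\phi_l.$$

Then $\|f_\sigma\|_K^2=n\tau^2$, $\|f_\sigma\|_\infty\le M/2$, and $f_\sigma=L^rg$ with $\|g\|_K\le\lambda_{kn}^{-r}\sqrt n\,\tau\le R$. Define $\rho_\sigma\in\mathcal P$ by

$$y_j=f_\sigma(x_j)+\tfrac M2\omega_j,$$

where the $\omega_j$ are independent uniform signs, independent of $\mathbf x$.

We take $\sigma$ uniform and independent of $(\mathbf x,\omega)$. By Fubini's theorem, an event of joint probability at least $1-\delta$ has probability at least $1-\delta$ for some fixed $\sigma$. As before, $\theta_i=\langle f_\sigma,\phi_i^{\mathbf x}\rangle_K$.

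**Lemma 16.** *With probability at least $1-\delta/5$ we have $\sum_i\theta_i^4\le n\tau^4/16$. In that case any $n$ indices contribute at most $n\tau^2/4$ to $\sum_i\theta_i^2=n\tau^2$, and*

$$\sum_{i\in G}\theta_i^2\ge\frac{n\tau^2}2,\qquad\text{where }G=\{i>n:0<|\theta_i|\le\tau/2\}.$$

**Proof.** The numbers $v_i=\sum_{l\le kn}\langle\phi_l,\phi_i^{\mathbf x}\rangle_K^2$ satisfy $v_i\le1$ and $\sum_iv_i=kn$. By Lemma 15(a),

$$\mathbb E_\sigma\sum_i\theta_i^4\le3\tau^4k^{-2}\sum_iv_i^2\le3n\tau^4/k.$$

Markov's inequality gives the first claim, and the Cauchy–Schwarz inequality gives the second. The indices with $|\theta_i|>\tau/2$ contribute at most $4\tau^{-2}\sum_i\theta_i^4\le n\tau^2/4$, which gives the third. ∎

**Proof of Theorem 5.** On the event of Lemma 16, every combination of $n$ empirical features has squared distance at least $\frac34n\tau^2=\frac34A_1^2n^{-2\alpha r}$ from $f_\sigma$. This proves (b).

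In the proof of (a), all implied constants and the meaning of "large $m$" depend only on the parameters listed in the theorem.

*Step 1: choice of scales.* Since $\nu>\alpha+1$, we can fix $\zeta\in(0,1]$ with

$$(\alpha+1)(1/\nu+\zeta/\alpha)<1.\tag{18}$$

Put $A=\max\{1,\,640\alpha D_2/(\zeta M^2)\}$, $n_0=(m/\Lambda_m)^{1/\nu}$ and $n=\lceil An_0\rceil$. As $\Lambda_m\le1+\log m$, we have $n\to\infty$ uniformly in $\Omega$. Also $n\tau^2\asymp(\Lambda_m/m)^{2\alpha r/\nu}$. So it suffices to bound the squared error below by a constant multiple of $n\tau^2$.

By definition $\Lambda_m=\Phi_m(n_0^{-\alpha r-1/2})$. Hence (8) and (6) give

$$\Phi_m(\tau)\ge A_1(n_0/n)^{\alpha r+1/2}\Lambda_m,\qquad m\lambda_n\tau^2\le D_2A_1^2(n_0/n)^\nu\Lambda_m.$$

Since $\nu-\alpha r-1/2\ge1$, it follows that $m\lambda_n\tau^2\le D_2\Phi_m(\tau)/A$.

Let $u_0$ attain the maximum defining $\Phi_m(\tau)$, and put $u=\min\{u_0,m^\zeta\}$. Then $1+\log u\ge\zeta(1+\log u_0)$ and $\Omega(u\tau)\le\Omega(u_0\tau)$. By the choice of $A$,

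$$2m\lambda_n\tau^2\le\frac{M^2}{320\alpha}\cdot\frac{(1+\log u)\,\Omega(\tau)}{\Omega(u\tau)}.\tag{19}$$

Define

$$\gamma_0=\frac{2\lambda_n\tau^2}{\Omega(\tau)},\qquad h=1+\Big\lfloor\frac{\log u}{4\alpha}\Big\rfloor,\qquad A_2=\frac12\Big(\frac{D_1}{4D_2}\Big)^{1/\alpha},\qquad J=\lfloor A_2nu^{1/\alpha}\rfloor.$$

We have $1+\log u\le\min\{u,5\alpha h\}$ and $\log24<4$. Together with (19), these give

$$m\lambda_n\tau^2\le M^2u,\qquad m\gamma_0\Omega(u\tau)\le\frac{M^2h}{64},\qquad24^{-h}\ge\frac{u^{-1/\alpha}}{24}.\tag{20}$$

For large $m$ we also have $J\ge A_2nu^{1/\alpha}/2$.

*Step 2: the empirical eigenvalues.* Let $J'=\max\{2J,n\}=O(m^{1/\nu+\zeta/\alpha})$ and $\lambda=\lambda_{J'}$. By (6) and (11), $m\lambda/N_{1/2}(\lambda)\gtrsim m/(J')^{\alpha+1}$. By (18), this grows at least like a positive power of $m$. So for large $m$, Lemma 11 applies with $\eta=\log(30/\delta)$, and $m\lambda\ge4\kappa^2h$. With probability at least $1-\delta/5$ we then have

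$$\frac{\lambda_i}2\le\mu_i\le2\lambda_i,\qquad\max_ja_{ij}^2\le\frac{\kappa^2}{m\mu_i}\le\frac1{2h},\qquad i\le J'.\tag{21}$$

Fix $(\mathbf x,\sigma)$ satisfying (21) and the conclusion of Lemma 16. By (12),

$$e_i=\frac{MY_i}{2\sqrt{m\mu_i}},\qquad Y_i=\sum_ja_{ij}\omega_j,$$

and the linear map $\omega\mapsto(Y_i)_i$ has norm at most one. The events in the next two steps do not depend on $\gamma$.

*Step 3: all $\gamma\ge\gamma_0$.* For $i\in G$, put $V_i=(-\operatorname{sgn}(\theta_i)Y_i)_+$ if $\mu_i>0$, and $V_i=1$ if $\mu_i=0$. We claim that

$$i\in G,\ V_i>0\quad\Longrightarrow\quad|c_i^{\mathbf z}-\theta_i|\ge|\theta_i|.\tag{22}$$

This is clear if $\mu_i=0$. Otherwise $\mu_i\le\mu_n\le2\lambda_n\le\gamma\Omega(\tau)/\tau^2$, so $T_i\ge\tau$. Since $e_i\theta_i<0$, either $|S_i|\le|\theta_i|\le T_i/2$ or $S_i\theta_i<0$. In both cases Theorem 9 gives $c_i^{\mathbf z}\theta_i\le0$, which proves (22).

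The function $H=\sum_{i\in G}\theta_i^2V_i$ is convex in $\omega$, with Lipschitz constant at most $(\sum_i\theta_i^4)^{1/2}\le\sqrt n\,\tau^2/4$. Lemma 15(a) and symmetry give $\mathbb EV_i\ge1/4$, so $\mathbb EH\ge n\tau^2/8$. By Lemma 15(c) and Chebyshev's inequality, $H\ge n\tau^2/16$ with probability at least $1-32/n$.

Since $\mathbb EV_i^2\le1$, we also have $\sum_{i\in G}\theta_i^2V_i^2\le5n\tau^2/\delta$ with probability at least $1-\delta/5$. On both events, (22) and the Cauchy–Schwarz inequality give

$$\|f_\gamma^{\mathbf z}-f_\sigma\|_K^2\ge\sum_{i\in G,\ V_i>0}\theta_i^2\ge\frac{H^2}{\sum_{i\in G}\theta_i^2V_i^2}\ge\frac{\delta\,n\tau^2}{1280}.$$

*Step 4: all $\gamma\le\gamma_0$.* Let $J<i\le2J$. By (21), the choice of $A_2$, and (4),

$$\mu_i\ge\frac{D_1}{2(2J)^\alpha}\ge\frac{2\lambda_n}u\ge\frac{\gamma\Omega(u\tau)}{(u\tau)^2}.$$

Thus $T_i\le u\tau$, and (20) gives $m\mu_iT_i^2=m\gamma\Omega(T_i)\le M^2h/64$. By Theorem 9(a),

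$$|c_i^{\mathbf z}-\theta_i|\ge(|e_i|-T_i)_+\ge\frac M{2\sqrt{m\mu_i}}\Big(|Y_i|-\frac{\sqrt h}4\Big)_+.$$

The function

$$F=\Big(\sum_{J<i\le2J}\big(|Y_i|-\sqrt h/4\big)_+^2\Big)^{1/2}$$

is convex and 1-Lipschitz in $\omega$. Lemma 15(b), (20) and (21) give

$$\mathbb EF^2\ge\frac{J\,24^{-h}}{16}\ge\frac{A_2n}{768}.$$

Since $\operatorname{Var}F\le2$, we have $(\mathbb EF)^2\ge A_2n/768-2$. Chebyshev's inequality then gives $F^2\ge A_2n/1000$ with probability $1-O(1/n)$. For the indices considered, $\mu_i\le2\lambda_J\lesssim\lambda_n/u$. On this event, the first inequality in (20) yields

$$\|f_\gamma^{\mathbf z}-f_\sigma\|_K^2\ge\frac{M^2F^2}{8m\lambda_J}\gtrsim\frac{M^2un}{m\lambda_n}\ge n\tau^2.$$

Steps 3 and 4 cover every $\gamma>0$. The total failure probability is at most $3\delta/5+O(1/n)$, which is at most $\delta$ for large $m$. Fixing a suitable $\sigma$ completes the proof. ∎

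**Remark 17.** In the setting of Theorem 4, no estimator improves on the order $m^{-r/(2r+1)}$. Let $l$ be the first index with $mR^2\lambda_l^{2r+1}\le M^2/2$, so that $\lambda_l\asymp m^{-1/(2r+1)}$. Consider outputs in $\{-M,M\}$ with regression function $R\lambda_l^r\phi_l$ or $0$. Both measures lie in $\mathcal P$ for large $m$. The $\chi^2$-divergence of the first from the second is $R^2\lambda_l^{2r+1}/M^2$, so the samples have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Under one of the two measures, any estimator therefore has $\mathcal H_K$ error at least $R\lambda_l^r/2$ with probability at least $1/4$.

## Appendix C. Proof of Theorem 2 and the Examples

Write $t_m=(\Lambda_m/m)^b$, so that $\Lambda_m=\Phi_m(t_m)$ and $m^{-b}\le t_m\le((1+\log m)/m)^b$. We use the inequality

$$(1+x)e^{-qx}\le1/q,\qquad x\ge0,\ 0<q\le1.\tag{23}$$

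**Proof of Theorem 2.** Suppose (5) holds. Then there are $q\in(0,1]$ and $c_0>0$ with $\Omega(2c)\ge2^q\Omega(c)$ for $c\le c_0$. Iterating gives $\Omega(c)\ge(c/(2t))^q\Omega(t)$ for $t\le c\le c_0$. Treat the cases $ut_m\le c_0$ and $ut_m>c_0$ separately, using (23) in the first. For large $m$ we obtain

$$\Lambda_m\le\max\big\{2^q/q,\ (1+\log m)(2t_m/c_0)^q\big\},$$

which is bounded.

Suppose (5) fails. Choose $c_j\to0$ in $(0,1)$ with $\Omega(2c_j)/\Omega(c_j)\to1$. For $u\ge2$, concavity gives

$$\Omega(uc_j)\le\Omega(c_j)+(u-1)\big(\Omega(2c_j)-\Omega(c_j)\big).$$

So $\Omega(uc_j)/\Omega(c_j)\to1$ for each fixed $u$. With $m_j=\lfloor c_j^{-1/b}\rfloor$, it follows that $\Phi_{m_j}(c_j)\to\infty$. Moreover

$$c_j\le t_{m_j}\le2\Lambda_{m_j}c_j.\tag{24}$$

By (8), $2\Lambda_{m_j}^2\ge\Phi_{m_j}(c_j)\to\infty$. ∎

**Proof of Example 1.** Here $\Phi_m(t)=\max_{0\le x\le\log m}(1+x)e^{-qx}$ for all $t$. The upper bound follows from (23) and Proposition 7. For the lower bound take $1+x=\min\{1/q,1+\log m\}$. ∎

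**Proof of Example 2.** With $v=\log(1/c)$ we have $\Omega'(c)=av^{a-1}e^{v-v^a}$, which increases in $v$ for large $v$. So $\Omega$ is concave when $c_0$ is small.

Put $w=\log(1/t_m)\asymp\log m$ and $u=e^x$. If $ut_m\le c_0$, then $\Omega(t_m)/\Omega(ut_m)=\exp\{(w-x)^a-w^a\}$, and

$$axw^{a-1}\le w^a-(w-x)^a\le xw^{a-1}.$$

For large $m$, (23) bounds the corresponding terms in $\Phi_m(t_m)$ by $w^{1-a}/a$. The admissible choice $x=w^{1-a}$ gives at least $w^{1-a}/e$. The terms with $ut_m>c_0$ are at most $(1+\log m)e^{-w^a}/\Omega(c_0)$, which tends to zero. ∎

**Proof of Example 3.** Let $c_j=2^{-2^j}$, and define the continuous concave function

$$\Omega(c)=\sum_{j\ge1}c_j^q\min\{c/c_j,1\}=\sum_{c_j\le c}c_j^q+c\sum_{c_j>c}c_j^{q-1}.$$

For $c>0$, each of the last two sums is at most a constant $C_q$ times its largest term. Hence $\Omega(c)\le2C_qc^q$. Since $c_{j-1}=c_j^{1/2}$, we also have

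$$c_j^q\le\Omega(c)\le2C_qc_j^q\qquad\text{for }c_j\le c\le c_j^{(1+q)/2}.$$

Take $m_j=\lfloor c_j^{-1/b}\rfloor$ and $u=c_j^{-(1-q)/4}$. For large $j$ we have $u\le m_j$, and by (24) both $t_{m_j}$ and $ut_{m_j}$ lie in this interval. Therefore $\Lambda_{m_j}\ge(1+\log u)/(2C_q)\gtrsim\log m_j$. ∎
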